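\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mr}{mr}
\DeclareMathOperator{\svd}{svd}
\newcommand{\Om}{\hat{\Omega}}
\newcommand{\LL}{\mathcal{L}}

\title{\bf A Convex Approach to the Frisch-Kalman Problem\\ with a Sharp Noise Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Frisch-Kalman problem asks to split an $n\times n$ covariance matrix $\Sigma$ into a positive semi-definite matrix of low rank $r$ and a nonnegative diagonal matrix $\Delta$. Zhao, Rantzer and Qiu gave a convex relaxation that is tight for small noise. We strengthen it to a semi-definite program that is tight under the hypothesis of their theorem, and that also recovers the decomposition whenever $\|\Delta\|<2\sigma_r(\Sigma)/(1+\kappa)$. Here $\kappa$ is a scale-invariant condition number of the linear relations. The threshold is sharp for every $\kappa>\sqrt2$: above it, no method can guarantee recovery. For $d=n-r$ random relations with $n\le cd^2$, the tolerated noise-to-signal ratio rises from at most $2(d/n)^{3/2}$ to the order $(d/n)^{1/2}$. For small $d/n$, this is the order at which uniqueness can fail.
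\end{abstract}

\section{Introduction}
Measurement errors hide the linear relations among observed quantities, and recovering these relations is a basic task in econometrics, psychometrics and system identification. The Frisch-Kalman scheme \cite{frisch,kalman} assumes only that the errors are uncorrelated with each other and with the true data. A survey is given in \cite{ning}.

Suppose that $n$ variables obey $d$ independent linear relations, so that their covariance matrix $\Om$ has rank $r=n-d$. The covariance matrix of the observations is then
\begin{equation}\label{eq:model}
\Sigma=\Om+\Delta,
\end{equation}
with $\Delta$ nonnegative and diagonal. The scheme looks for a decomposition of this form with the least rank. How large may the noise be before $\Om$ can no longer be recovered, and can a convex program reach that limit?

The general problem is NP-hard \cite{tuncel}. Trace minimization succeeds at every noise level for a class of matrices $\Om$ characterized in \cite{saunderson}, but this class depends on the units of measurement. Local uniqueness of the decomposition has long been related to the nonsingularity of a Hadamard square \cite{anderson,shapiro}. The closest work to ours is that of Zhao, Rantzer and Qiu \cite{zrq}. They minimize the noise under a rank constraint, and their main theorem shows that a Lagrangian relaxation is tight when the noise is small. Tightness at low noise is also known for semi-definite relaxations of more general nearest-point problems \cite{capt,cifuentes}, and lifted relaxations for factor analysis appear in \cite{corywright}. To our knowledge, none of these works determines the optimal noise level for \eqref{eq:model}.

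In this paper, we express the rank constraint by two matrix inequalities, one affine in a diagonal matrix and the other affine in its inverse, and we relax their product. Theorem~\ref{thm:main} shows that the resulting semi-definite program (SDP) is tight under the hypothesis of \cite[Theorem~2]{zrq}. It is also tight up to the noise level
\begin{equation}\label{eq:threshold}
\|\Delta\|<\frac{2\,\sigma_r(\Sigma)}{1+\kappa(\Om)},
\end{equation}
where $\kappa(\Om)$ depends only on the relations. Theorem~\ref{thm:sharp} shows that \eqref{eq:threshold} cannot be improved, even in its constant, for any $\kappa>\sqrt2$. For random relations, the gain over the method of \cite{zrq} is a factor of order at least $n/d$.

Section~\ref{sec:pre} fixes notation and recalls known results. Section~\ref{sec:method} constructs the relaxation, and Section~\ref{sec:tight} proves its tightness and the sharpness of the threshold. Section~\ref{sec:compare} compares it with earlier methods, and Section~\ref{sec:end} lists what remains open.

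\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We keep the notation of \cite{zrq}. The sets $\mathbb S^n$, $\mathbb S^n_0$, $\mathbb S^n_+$ and $\mathbb D^n_+$ consist of the real $n\times n$ matrices that are symmetric, symmetric with zero diagonal, positive semi-definite, and nonnegative diagonal, respectively. Matrix inequalities refer to the semi-definite order. We write $\mathcal R(A)$ and $\mathcal K(A)$ for the range and kernel, $\sigma_k(A)$ for the $k$th largest singular value, and $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms. We put $\|A\|_r^2=\sum_{k\le r}\sigma_k^2(A)$ and $\langle A,B\rangle=\tr(A^TB)$. The set $\svd_r(A)$ consists of the truncations of singular value decompositions of $A$ to their $r$ leading terms.

The diagonal part of a matrix $X$ is $\diag(X)$, and the diagonal matrix formed from a vector $x$ is $\diag^*(x)$. The positive and negative parts of $X\in\mathbb S^n$ are $X_+,X_-\ge0$, so that $X=X_+-X_-$. The Hadamard and Kronecker products are $\circ$ and $\otimes$, and $\mathbf 1$ is the all-ones vector.

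In \eqref{eq:model} we always assume $\Sigma>0$, $\Om\in\mathbb S^n_+$, $\Delta\in\mathbb D^n_+$ and $1\le r=\rank(\Om)<n$. The orthogonal projector onto $\mathcal K(\Om)$ is $P$, and its smallest and largest diagonal entries are $\underline p$ and $\bar p$. Finally,
$$d:=n-r,\qquad \sigma:=\sigma_r(\Sigma)\ge\sigma_r(\Om).$$

\subsection{Two Standard Results}
The first is the Markov-Luk\'acs theorem \cite[Theorem~1.21.1]{szego}, in the following form. A real polynomial of degree at most four that is nonnegative on $[\alpha,\beta]$, with $\alpha<\beta$, can be written as
\begin{equation}\label{eq:lukacs}
s_0(t)+(\beta-t)(t-\alpha)s_1(t),
\end{equation}
where $s_0$ and $s_1$ are sums of squares of polynomials of degree at most two and one, respectively.

The second is due to Marcus, Spielman and Srivastava \cite[Corollary~1.5]{mss}. If $\sum_iv_iv_i^T=I$ and $\|v_i\|^2\le p$ for all $i$, then the indices can be partitioned into sets $J_1,J_2$ with
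\begin{equation}\label{eq:mss}
\Big\|\sum_{i\in J_j}v_iv_i^T\Big\|\le\Big(\frac1{\sqrt2}+\sqrt p\Big)^2,\qquad j=1,2.
\end{equation}

\subsection{Frisch-Kalman Problem}
\begin{definition}
For $\Sigma>0$, the Frisch-Kalman problem is to find
$$\mr(\Sigma)=\min\{\rank(\Omega)\mid \Omega\in\mathbb S^n_+,\ \Sigma-\Omega\in\mathbb D^n_+\}.$$
\end{definition}
For each trial rank $r$, the approach of \cite{zrq} considers
\begin{equation}\label{eq:primal}
\min\{\|\Sigma-\Omega\|_F^2\mid \rank(\Omega)\le r,\ \Omega\in\mathbb S^n_+,\ \Sigma-\Omega\in\mathbb D^n_+\}.
\end{equation}
It maximizes the concave lower bound
\begin{equation}\label{eq:dual}
h(\Lambda):=-\|\Sigma+\Lambda\|_r^2+2\langle\Lambda,\Sigma\rangle+\|\Sigma\|_F^2
\end{equation}
over $\Lambda\in\mathbb S_0^n$, and it takes an element of $\svd_r(\Sigma+\Lambda)$ as its estimate.

\begin{definition}
A certificate for \eqref{eq:model} is a matrix $Y\in\mathbb S^n$ with $\diag(Y)=\Delta$ and $\Om Y=0$.
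\end{definition}
In these terms, \cite[Theorem~2]{zrq} states that if some certificate satisfies $\|Y\|<\sigma_r(\Om)$, then $\Om$ solves \eqref{eq:primal} and $\max h=\|\Delta\|_F^2$.

\section{Proposed Convex Approach}\label{sec:method}
\subsection{Reformulation and Relaxation}
We measure the noise variances downward from $\sigma$. For $t\in\mathbb R^n$ with positive entries, put
$$T=\diag^*(t),\qquad C=\sigma I-\Sigma,\qquad F=T-C,\qquad G=CT^{-1}C-C.$$
Then $\Sigma=F+(\sigma I-T)$, so $F$ is the candidate for $\Omega$.

\begin{lemma}\label{lem:reform}
If $\rank(F)\le r$, then $F\ge0$ and $G\ge0$. The converse holds when $\sigma_{r+1}(\Sigma)<\sigma$.
\end{lemma}
\begin{proof}
Let $K=T^{-1/2}CT^{-1/2}$. Then $F$ and $G$ are congruent to $I-K$ and $K^2-K$. Like $C$, the matrix $K$ has at most $d$ positive eigenvalues. If $\rank(F)\le r$, then $d$ eigenvalues of $K$ equal one, so the others are nonpositive. Both inequalities follow.

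If $\sigma_{r+1}(\Sigma)<\sigma$, then $K$ has exactly $d$ positive eigenvalues. They are at most one when $F\ge0$ and at least one when $G\ge0$. This gives the converse.
\end{proof}

Fix a noise bound $\epsilon\in(0,\sigma]$ and restrict each $t_i$ to
$$\mathcal I_\epsilon:=[\sigma-\epsilon,\sigma]\setminus\{0\}.$$
Let $\mathcal P_1$ be the span of the functions $1,t_1,\dots,t_n,t_1^{-1},\dots,t_n^{-1}$, which contains all entries of $F$ and $G$. Let $\mathcal P_2$ be the span of the products of two elements of $\mathcal P_1$. We replace evaluation at a point $t$ by a linear functional $\LL$ on $\mathcal P_2$, applied to matrices entry by entry. The relaxation, in the variables $\LL$ and $Q\in\mathbb S^n$, is
\begin{subequations}\label{eq:sdp}
\begin{align}
\min\ \ &\LL\big(\|\Sigma-F\|_F^2\big)\notag\\
\text{s.t.}\ \ &\LL(1)=1,\quad \LL(f^2)\ge0\ \text{ for all } f\in\mathcal P_1,\label{c:mom}\\
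&\LL\big((\sigma-t_i)(t_i-\sigma+\epsilon)f^2\big)\ge0\ \text{ for all } i \text{ and } f\in\operatorname{span}\{1,t_i^{-1}\},\label{c:box}\\
&\LL(F)\ge0,\quad \LL(G)\ge0,\quad \LL(F\otimes G)\ge0,\label{c:kron}\\
&\mathcal M:=\begin{bmatrix}\LL(F^2)&\LL(F)\\ \LL(F)&Q\end{bmatrix}\ge0,\quad Q\le I,\quad \tr(Q)\le r.\label{c:persp}
\end{align}
\end{subequations}
Conditions \eqref{c:mom} and \eqref{c:box} are linear matrix inequalities of orders $2n+1$ and $2$. Thus \eqref{eq:sdp} is an SDP with $O(n^2)$ variables and blocks of order $O(n^2)$. Its estimate of $\Om$ is $\LL(F)$.

Suppose that $\Omega$ is feasible to \eqref{eq:primal} and that the diagonal entries of $T=\Omega+C$ lie in $\mathcal I_\epsilon$. Let $\LL$ be evaluation at this $t$, and let $Q$ be the projector onto $\mathcal R(\Omega)$. By Lemma~\ref{lem:reform}, this pair is feasible to \eqref{eq:sdp}, and its cost is $\|\Sigma-\Omega\|_F^2$. We call it the \emph{lift} of $\Omega$.

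The tools in this construction are known. Moment relaxations are due to Lasserre \cite{lasserre}, Kronecker product constraints are studied by Anstreicher \cite{anstreicher}, and \eqref{c:persp} is the matrix perspective constraint of \cite{bertsimas,corywright}. Inequalities coupling a matrix with its inverse are familiar from output-feedback design \cite{elghaoui}. Our contribution is their combination through Lemma~\ref{lem:reform} and the analysis that follows.

\begin{lemma}\label{lem:positive}
Let $\LL$ satisfy \eqref{c:mom} and \eqref{c:box}. If $q\in\operatorname{span}\{t_i^{-2},t_i^{-1},1,t_i,t_i^2\}$ is nonnegative on $\mathcal I_\epsilon$, then $\LL(q)\ge0$. Consequently, the feasible set of \eqref{eq:sdp} grows with $\epsilon$.
\end{lemma}
\begin{proof}
Write $t_i^2q$ in the form \eqref{eq:lukacs} on $[\sigma-\epsilon,\sigma]$ and divide by $t_i^2$. The first term is covered by \eqref{c:mom} and the second by \eqref{c:box}. For the last claim, the functions that occur in \eqref{c:box} for a larger bound are nonnegative on $\mathcal I_\epsilon$.
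\end{proof}

The next lemma shows that the new lower bound is never below that of \cite{zrq}.

\begin{lemma}\label{lem:dominate}
Let $(\LL,Q)$ be feasible to \eqref{eq:sdp}, let $\Lambda\in\mathbb S_0^n$, and put $B=\Sigma+\Lambda$. Then
\begin{equation}\label{eq:identity}
\LL\big(\|\Sigma-F\|_F^2\big)=h(\Lambda)+\tr\left(\begin{bmatrix}I\\-B\end{bmatrix}^T\mathcal M\begin{bmatrix}I\\-B\end{bmatrix}\right)+\big(\|B\|_r^2-\langle Q,B^2\rangle\big),
\end{equation}
and the last two terms are nonnegative.
\end{lemma}
\begin{proof}
The trace equals $\tr\LL(F^2)-2\langle B,\LL(F)\rangle+\langle Q,B^2\rangle$. Since $\Sigma-\LL(F)$ is diagonal, we have $\langle\Lambda,\LL(F)\rangle=\langle\Lambda,\Sigma\rangle$. Substitution gives \eqref{eq:identity}. The trace is nonnegative because $\mathcal M\ge0$. The last term is nonnegative by Ky Fan's maximum principle, since $0\le Q\le I$ and $\tr(Q)\le r$.
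\end{proof}

\subsection{Proposed Algorithm}
The bound $\epsilon$ need not be known in advance, because Lemma~\ref{lem:positive} allows a bisection.

\medskip\noindent\textbf{Algorithm 1.} The inputs are $\Sigma$, a trial rank $r$ and a number of bisection steps $\ell$.
\begin{description}
\item[Step 1] Put $\sigma=\sigma_r(\Sigma)$, $\epsilon_-=0$ and $\epsilon_+=\sigma$.
\item[Step 2] Repeat $\ell$ times: put $\epsilon=(\epsilon_-+\epsilon_+)/2$, then set $\epsilon_+=\epsilon$ if \eqref{eq:sdp} is feasible and $\epsilon_-=\epsilon$ otherwise.
\item[Step 3] Solve \eqref{eq:sdp} for each $\epsilon\in\{\epsilon_+,\sigma/3,\sigma\}$.
\item[Step 4] Return those estimates $\LL(F)$ from Step 3 that have rank at most $r$.
\end{description}
Every returned matrix is feasible to \eqref{eq:primal}, since $\LL(F)\ge0$ and $\LL(\sigma-t_i)\ge0$. It therefore proves that $\mr(\Sigma)\le r$. If the rank is unknown, one tries $r=1,2,\dots$ in turn, as in \cite{zrq}.

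\section{Conditions on Tight Relaxation}\label{sec:tight}
Assume \eqref{eq:model}. Put $a_i=\sigma-[\Delta]_{ii}$, which is the true value of $t_i$, and define the following elements of $\mathcal P_1$:
$$x_i=t_i-a_i,\qquad y_i=a_i-a_i^2/t_i .$$
They agree to first order at $t_i=a_i$. On the kernel of $\Om$, however, the constraints give them opposite signs.

\begin{lemma}\label{lem:signs}
Let $\LL$ satisfy \eqref{c:kron}, and let $M\in\mathbb S^n_+$ satisfy $\Om M=0$. Then
$$\sum_i[M]_{ii}\LL(x_i)\ge0,\qquad \sum_i[M]_{ii}\LL(y_i)\le0,\qquad \LL\big(x^T(M\circ M)y\big)\le0.$$
\end{lemma}
\begin{proof}
Put $V=M^{1/2}$ and $A=\diag^*(a)$. Since $\Om=A-C$ and $\Om V=0$, we have $CV=AV$. Hence
$$VFV=V\diag^*(x)V,\qquad VGV=V(A^2T^{-1}-A)V=-V\diag^*(y)V.$$
Applying $\LL$ and taking traces gives the first two inequalities. Moreover,
$$\operatorname{vec}(M)^T(F\otimes G)\operatorname{vec}(M)=\tr(VFV\,VGV)=-x^T(M\circ M)y,$$
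which gives the third.
\end{proof}

The third inequality is restrictive when $M\circ M$ is well conditioned. This suggests the following quantity.

\begin{definition}\label{def:kappa}
The condition number $\kappa(\Om)$ is the infimum of all $k\ge1$ for which there are $M\in\mathbb S^n_+$ and a diagonal $W>0$ with
\begin{equation}\label{eq:kappa}
\Om M=0,\qquad W\le M\circ M\le k^2W.
\end{equation}
It is infinite if there is no such $k$.
\end{definition}

This number depends only on $\mathcal K(\Om)$ and is unchanged by permuting the variables. It is also unchanged by a change of units $\Om\mapsto S\Om S$, with $S>0$ diagonal, because $(M,W)$ can be replaced by $(S^{-1}MS^{-1},S^{-4}W)$. The choice $M=P$ gives
$$\kappa(\Om)^2\le\frac{\sigma_1(P\circ P)}{\sigma_n(P\circ P)}.$$
Conversely, $M\circ M\le\|M\|^2P\circ P$ by the Schur product theorem. So $\kappa(\Om)$ is finite exactly when $P\circ P>0$. This is the surjectivity condition under which \cite[Corollary~1]{zrq} provides a ball of admissible noise.

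\begin{theorem}\label{thm:main}
Assume \eqref{eq:model}, let $\|\Delta\|\le\epsilon\le\sigma$, and suppose that at least one of the following holds.
\begin{enumerate}
\item[(i)] Some certificate satisfies $\|Y\|<\sigma_r(\Om)$.
\item[(ii)] Some certificate satisfies $2\max_i[Y_+]_{ii}<\sigma-\epsilon$.
\item[(iii)] $\epsilon<2\sigma/(1+\kappa(\Om))$.
\end{enumerate}
Then \eqref{eq:sdp} attains the optimal value $\|\Delta\|_F^2$, and every optimal point satisfies $\LL(F)=\Om$. Under (iii), every feasible point satisfies $\LL(F)=\Om$.
\end{theorem}
\begin{proof}
Under (i) we have $\|\Delta\|\le\|Y\|<\sigma$, and under (ii) or (iii) we have $\|\Delta\|\le\epsilon<\sigma$. Hence $a_i\in\mathcal I_\epsilon$, and the lift of $\Om$ is feasible with cost $\|\Delta\|_F^2$.

Suppose (i) holds. Apply Lemma~\ref{lem:dominate} with $\Lambda=Y-\Delta$, so that $B=\Om+Y$. The ranges of $\Om$ and $Y$ are orthogonal and $\|Y\|<\sigma_r(\Om)$. Thus $\|B\|_r=\|\Om\|_F$, $\sigma_r(B)>\sigma_{r+1}(B)$, and the $r$ leading eigenvectors of $B^2$ span $\mathcal R(\Om)$. Also $\langle\Lambda,\Sigma\rangle=\langle\Lambda,\Om\rangle=-\langle\Delta,\Om\rangle$, so
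$$h(\Lambda)=-\|\Om\|_F^2-2\langle\Delta,\Om\rangle+\|\Sigma\|_F^2=\|\Delta\|_F^2.$$
This computation is the one in \cite{zrq}. It shows that the lift of $\Om$ is optimal, and that the last two terms of \eqref{eq:identity} vanish at every optimal point. Because of the gap in the singular values, the last term vanishes only for $Q=I-P$. The vanishing of the trace gives $\mathcal M\,[\,I\ \ {-B}\,]^T=0$. The second block row of this equation reads $\LL(F)=QB=\Om$.

For the other two cases, let $(\LL,Q)$ be any feasible point. We have $F=\Om+\diag^*(x)$ and
\begin{equation}\label{eq:cost}
\LL\big(\|\Sigma-F\|_F^2\big)=\|\Delta\|_F^2-2\sum_i[\Delta]_{ii}\LL(x_i)+\sum_i\LL(x_i^2).
\end{equation}
By \eqref{c:mom}, $\LL(x_i)^2\le\LL(x_i^2)$. So if every $\LL(x_i^2)$ vanishes, then $\LL(F)=\Om$ and the cost is $\|\Delta\|_F^2$. Put
$$z_i:=x_i+y_i=\frac{(t_i-a_i)(t_i+a_i)}{t_i},\qquad w_i:=x_i-y_i=\frac{(t_i-a_i)^2}{t_i}.$$

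Suppose (ii) holds. We have $[\Delta]_{ii}=[Y_+]_{ii}-[Y_-]_{ii}$ and $\Om Y_\pm=0$. Use the first inequality of Lemma~\ref{lem:signs} with $M=Y_-$, the second with $M=Y_+$, and then Lemma~\ref{lem:positive}. This gives
$$\sum_i[\Delta]_{ii}\LL(x_i)\le\sum_i[Y_+]_{ii}\LL(x_i)\le\sum_i[Y_+]_{ii}\LL(w_i)\le\sum_i\frac{[Y_+]_{ii}}{\sigma-\epsilon}\LL(x_i^2).$$
By \eqref{eq:cost}, the cost is at least
$$\|\Delta\|_F^2+\sum_i\Big(1-\frac{2[Y_+]_{ii}}{\sigma-\epsilon}\Big)\LL(x_i^2).$$
All the coefficients are positive. So the optimal value is $\|\Delta\|_F^2$, and every $\LL(x_i^2)$ vanishes at an optimal point.

Suppose (iii) holds. With $\eta=\epsilon/(2\sigma-\epsilon)$, it says that $\kappa(\Om)\eta<1$. Choose $k,M,W$ as in \eqref{eq:kappa} with $k\eta<1$, and put $H=M\circ M$. Lemma~\ref{lem:signs} gives
$$\LL(z^THz)-\LL(w^THw)=4\LL(x^THy)\le0.$$
For $t_i,a_i\in\mathcal I_\epsilon$ we have $|t_i-a_i|\le\eta(t_i+a_i)$, so $w_i^2\le\eta^2z_i^2$ on $\mathcal I_\epsilon$. Also $x_i^2\le z_i^2$ there. By Lemma~\ref{lem:positive},
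$$\LL(w_i^2)\le\eta^2\LL(z_i^2),\qquad \LL(x_i^2)\le\LL(z_i^2).$$
Both $z^T(H-W)z$ and $w^T(k^2W-H)w$ are sums of squares of elements of $\mathcal P_1$, so \eqref{c:mom} applies to them. Since $W$ is diagonal, we obtain
$$0\le\LL(z^TWz)\le\LL(z^THz)\le\LL(w^THw)\le k^2\LL(w^TWw)\le k^2\eta^2\LL(z^TWz).$$
As $k\eta<1$, every $\LL(z_i^2)$ vanishes, and hence so does every $\LL(x_i^2)$.
\end{proof}

The last step is a small-gain argument with a diagonal multiplier, in the spirit of Wielandt's inequality.

With $\epsilon=\sigma$, case (i) covers every matrix in \cite[Theorem~2]{zrq}. With $\epsilon=\sigma/3$, case (ii) applies whenever
$$\max_i[Y_+]_{ii}<\sigma/3,$$
because $[\Delta]_{ii}\le[Y_+]_{ii}$. Since $[Y_+]_{ii}\le\bar p\|Y\|$, it covers the noise set of \cite[Theorem~2]{zrq} dilated by the factor $1/(3\bar p)$. Case (iii) needs no certificate and leads to the following corollary.

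\begin{corollary}\label{cor:alg}
Assume \eqref{eq:model} and \eqref{eq:threshold}, and put $\epsilon^\star=2\sigma/(1+\kappa(\Om))$.
\begin{enumerate}
\item[(a)] $\Om$ is the only feasible point of \eqref{eq:primal} with $\|\Sigma-\Omega\|<\epsilon^\star$.
\item[(b)] If $2^{-\ell}\sigma<\epsilon^\star-\|\Delta\|$, then the estimate of Algorithm~1 at $\epsilon_+$ is $\Om$.
\item[(c)] If $\|\Delta\|<\underline p\,\sigma$, then $\mr(\Sigma)=r$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), apply case (iii) to the lift of $\Omega$, with $\epsilon=\max\{\|\Delta\|,\|\Sigma-\Omega\|\}$.

For (b), the SDP is feasible for all $\epsilon\in[\|\Delta\|,\sigma]$. Hence $\epsilon_-\le\|\Delta\|$ throughout the bisection. At its end, the SDP is feasible at $\epsilon_+$, and $\epsilon_+\le\epsilon':=\|\Delta\|+2^{-\ell}\sigma<\epsilon^\star$. By Lemma~\ref{lem:positive}, every feasible point at $\epsilon_+$ is feasible at $\epsilon'$, where case (iii) applies.

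Part (c) is a form of Guttman's bound \cite{guttman}. Let $\Delta'\in\mathbb D^n_+$ with $\Delta'\le\Sigma$, and let $v$ be the $i$th column of $P$. Then
$$[\Delta']_{ii}[P]_{ii}^2\le v^T\Delta'v\le v^T\Sigma v=v^T\Delta v\le\|\Delta\|[P]_{ii}.$$
Thus $\|\Delta'\|\le\|\Delta\|/\underline p<\sigma$, and Weyl's inequality gives $\rank(\Sigma-\Delta')\ge r$.
\end{proof}

\subsection{Refined Analysis}
We now show that no method, convex or not, can guarantee recovery under a larger threshold in terms of $\kappa$.

\begin{theorem}\label{thm:sharp}
Let $\kappa_0>\sqrt2$ and $\rho>2/(1+\kappa_0)$. Then some $\Sigma>0$ has two decompositions $\Sigma=\Omega_1+\Delta_1=\Omega_2+\Delta_2$, with $\Omega_j\in\mathbb S^n_+$ and $\Delta_j\in\mathbb D^n_+$, such that
$$\rank(\Omega_j)=\mr(\Sigma)=r,\qquad \kappa(\Omega_j)=\kappa_0,\qquad \|\Delta_j\|\le\rho\,\sigma_r(\Sigma),\qquad j=1,2.$$
Moreover, $\|\Delta_1\|_F=\|\Delta_2\|_F$ and $\mathcal K(\Omega_1)\cap\mathcal K(\Omega_2)=\{0\}$.
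\end{theorem}
\begin{proof}
Put $\beta=1/\kappa_0$ and $\gamma=\sqrt{1-\beta^2}$. Choose a prime $q\equiv1\pmod4$ with $1/q\le1-2\beta^2$, and let $r=q+1$ and $n=2r$. Paley's construction of conference matrices \cite{paley} gives $R\in\mathbb S_0^r$ with $R^2=I$ and all off-diagonal entries equal to $\pm q^{-1/2}$. Define
$$K=\begin{bmatrix}\beta&\gamma\\ \gamma&-\beta\end{bmatrix},\qquad M=I+K\otimes R.$$
The matrix $K\otimes R$ is a symmetric involution with zero diagonal. Hence $M\ge0$ has rank $r$, and
$$M\circ M=I+(K\circ K)\otimes(R\circ R).$$
The eigenvalues of $K\circ K$ are $1$ and $2\beta^2-1$, and those of $R\circ R$ are $1$ and $-1/q$. Therefore
\begin{equation}\label{eq:paley}
2\beta^2I\le M\circ M\le2I.
\end{equation}
Put $B_0=(R-\beta I)/\gamma$. Direct multiplication shows that $K\otimes R$ fixes the columns of $[\,I\ \ B_0\,]^T$, so they span $\mathcal R(M)$. The eigenvalues of $B_0$ are $b_0$ and $-1/b_0$, where $b_0=\sqrt{(1-\beta)/(1+\beta)}$.

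For $0<b<b_0$, let $B=bB_0$. Then $\|B\|<1$, so $S=(I-B^2)^{-1}>0$. Define
$$\Sigma=\begin{bmatrix}I&B\\B&I\end{bmatrix}^{-1}=\begin{bmatrix}S&-BS\\-BS&S\end{bmatrix},\qquad
\Delta_1=\begin{bmatrix}I&0\\0&0\end{bmatrix},\qquad \Delta_2=\begin{bmatrix}0&0\\0&I\end{bmatrix}.$$
Since $S-I=BSB$, the matrices $\Omega_j=\Sigma-\Delta_j$ are
$$\Omega_1=\begin{bmatrix}-B\\I\end{bmatrix}S\begin{bmatrix}-B&I\end{bmatrix},\qquad
\Omega_2=\begin{bmatrix}I\\-B\end{bmatrix}S\begin{bmatrix}I&-B\end{bmatrix}.$$
Both are positive semi-definite of rank $r$. This rank is minimal, because the off-diagonal block $-BS$ is invertible. The two kernels are spanned by the columns of $[\,I\ \ B\,]^T$ and $[\,B\ \ I\,]^T$. They intersect trivially, since together these columns form $\Sigma^{-1}$.

Each kernel arises from $\mathcal R(M)$ by a change of units and a permutation. Thus $\kappa(\Omega_j)$ depends on neither $j$ nor $b$, and it is at most $\kappa_0$ by \eqref{eq:paley}. The eigenvalues of $\Sigma^{-1}$ are $1\pm\sigma_i(B)$, so $\sigma_r(\Sigma)=1/(1-bb_0)$. As $b$ increases to $b_0$,
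$$\frac{\|\Delta_j\|}{\sigma_r(\Sigma)}=1-bb_0\longrightarrow1-b_0^2=\frac{2}{1+\kappa_0}.$$
For $b$ close to $b_0$, this ratio is below $\rho$. Finally, $\kappa(\Omega_j)<\kappa_0$ would contradict Corollary~\ref{cor:alg}(a) for $b$ close enough to $b_0$. Hence $\kappa(\Omega_j)=\kappa_0$.
\end{proof}

The number $\sqrt2$ in Theorem~\ref{thm:sharp} cannot be lowered. This follows from a rank count of the kind used in \cite{anderson}.

\begin{lemma}
If $\kappa(\Om)<\sqrt2$, then $\Om$ is the only feasible point of \eqref{eq:primal}, whatever the size of $\Delta$.
\end{lemma}
\begin{proof}
Take \eqref{eq:kappa} with $k^2<2$ and put $N=W^{-1/4}MW^{-1/4}$, so that $I\le N\circ N\le k^2I$. The principal submatrix of $N$ on a nonempty index set $J$ has trace at least $|J|$ and squared Frobenius norm at most $k^2|J|$. Its rank is therefore at least $|J|/k^2>|J|/2$. Hence, if the columns of $V$ form a basis of $\mathcal K(\Om)$, the matrix $V_J$ of its rows in $J$ has rank greater than $|J|/2$.

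Suppose that $\Om+D$ has rank at most $r$, where $D\ne0$ is diagonal with support $J$. Let the columns of $V'$ form a basis of its kernel. The two kernels contain the same vectors that vanish on $J$, so $\rank(V'_J)\ge\rank(V_J)>|J|/2$. But $V^TDV'=0$ forces $\rank(V_J)+\rank(V'_J)\le|J|$, a contradiction.
\end{proof}

Theorem~\ref{thm:sharp} uses specially chosen relations. The next result limits uniqueness for every space of relations with small $\bar p$.

\begin{theorem}\label{thm:every}
Let $P$ be any orthogonal projector of rank $d\ge1$ whose largest diagonal entry is $\bar p\le1/100$. Then there is a decomposition \eqref{eq:model} with $\mathcal K(\Om)=\mathcal R(P)$, and a feasible point $\Omega'\ne\Om$ of \eqref{eq:primal}, such that
$$\max\{\|\Sigma-\Om\|,\|\Sigma-\Omega'\|\}\le9\sqrt{\bar p}\;\sigma_r(\Om).$$
\end{theorem}
\begin{proof}
Write $P=VV^T$ with $V^TV=I$, and apply \eqref{eq:mss} to the rows $v_i^T$ of $V$. The sums $\Gamma_j=\sum_{i\in J_j}v_iv_i^T$ add up to $I$. So their eigenvalues lie in $[(1-\theta)/2,(1+\theta)/2]$, where $\theta=2\sqrt{2\bar p}+2\bar p\le3.03\sqrt{\bar p}$. Put $\rho=9\sqrt{\bar p}\le0.9$. Then $\theta<\rho/(2+\rho)$, and hence
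$$\Gamma_2<(1+\rho)\Gamma_1,\qquad \Gamma_1<(1+\rho)\Gamma_2.$$
Let $X$ be diagonal, with entries $\rho$ on $J_1$ and $-\rho/(1+\rho)$ on $J_2$. Put $N=I-P+X$ and $U=(I+X)^{-1}V$. Then
$$V^TNV=\rho\Big(\Gamma_1-\frac{\Gamma_2}{1+\rho}\Big)>0,\qquad
\Theta:=V^TU=I+\rho\Big(\Gamma_2-\frac{\Gamma_1}{1+\rho}\Big)>I.$$
Thus $U^TNU=\Theta-\Theta^2<0$, and $N$ has at most $r$ positive eigenvalues.

Write $N=N_0+Z$, where $N_0=NV(V^TNV)^{-1}V^TN\ge0$ has rank $d$. Then $ZV=0$, and $Z$ acts on $\mathcal R(V)^\perp$ as the Schur complement of the block $V^TNV$ in $N$. By additivity of inertia, $\rank(Z_+)\le r-d$. Define
$$\Om=I-P+Z_-,\qquad \Omega'=\Om+X=N_0+Z_+,\qquad \Sigma=\Om+X_+=\Omega'+X_-.$$
Since $Z_-V=0$, the matrix $\Om\ge0$ has kernel $\mathcal R(P)$, and $\sigma_r(\Om)\ge1$. The matrix $\Omega'\ge0$ has rank at most $r$. Finally, $\|X_\pm\|\le\rho$, and $\Sigma>0$ because $V^TX_+V=\rho\Gamma_1>0$.
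\end{proof}

Hence, for every such space of relations with $\kappa=O(\bar p^{\,-1/2})$, the uniqueness radius in Corollary~\ref{cor:alg}(a) has the best order that holds for all $\Om$ with that kernel.

\subsection{Case Study}\label{sec:case}
\emph{The example of \cite{zrq}.} Let $\Om=uu^T$ with $u=[\,4\ \ 2\ \ 1\,]^T$, so that $\sigma_1(\Om)=21$. The guarantee computed in \cite{zrq} is $\|\Delta\|_F<3.12$. A change of units turns $u$ into $\mathbf 1$, and then $P\circ P=I/3+\mathbf 1\mathbf 1^T/9$ has eigenvalues $1/3$ and $2/3$. Thus $\kappa(\Om)\le\sqrt2$, and \eqref{eq:threshold} holds whenever every noise variance is at most $17.39$.

\emph{An example at the Ledermann bound.} A finite $\kappa$ requires $n=\rank(P\circ P)\le d(d+1)/2$. To attain equality, let $Z$ be the signed vertex-edge incidence matrix of the complete graph on $m\ge3$ vertices, and let $\mathcal K(\Om)=\mathcal R(Z^T)$. Then $n=m(m-1)/2$, $d=m-1$, $P=Z^TZ/m$ and $\underline p=\bar p=2/m$. Write $|Z|$ for the entrywise absolute value. For $M=Z^TZ$ we have
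$$M\circ M=2I+|Z|^T|Z|,\qquad |Z||Z|^T=(m-2)I+\mathbf 1\mathbf 1^T.$$
Hence $2I\le M\circ M\le2mI$, and $\kappa(\Om)\le\sqrt m=\sqrt{2n/d}$.

\emph{Random relations.} Let $\mathcal K(\Om)$ be the range of an $n\times d$ standard Gaussian matrix. A change of units turns its rows into independent uniform unit vectors $v_i$. Let $[H]_{ij}=(v_i^Tv_j)^2$. By \cite[Lemma~2.1]{bmmp}, there are absolute constants $c_0,c_1>0$ such that
$$\Big\|H-\Big(1-\frac1d\Big)I-\frac1d\mathbf 1\mathbf 1^T\Big\|\le c_1\Big(\frac1d+\frac{\sqrt n}{d}+\frac n{d^2}\Big)$$
with probability at least $1-1/n-2e^{-c_0n}$. If $d<n\le cd^2$ for a small enough absolute constant $c$, then both $1/d$ and the right side are at most $1/4$. On this event $I/2\le H\le(5/4+n/d)I$, so
$$\kappa(\Om)\le\sqrt{5n/d}.$$
This holds simultaneously for all $\Om$ with the given kernel and for all choices of units. In the original units, each $[P]_{ii}$ has the $\mathrm{Beta}(d/2,r/2)$ law. Chi-square tail bounds and a union bound then show that $\underline p$ and $\bar p$ equal $(1+o(1))d/n$ with probability tending to one.

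In the last two families, Algorithm~1 therefore recovers $\Om$ up to a noise-to-signal ratio $\|\Delta\|/\sigma_r(\Om)$ of order $\sqrt{d/n}$. For small $d/n$, Theorem~\ref{thm:every} shows that uniqueness can fail at a constant multiple of this ratio. Corollary~\ref{cor:alg}(c) shows that $r$ is the minimum rank, with no bound on the competing noise, up to a ratio of order $d/n$.

\section{Comparison with Existing Methods}\label{sec:compare}
\subsection{The Relaxation of Zhao, Rantzer and Qiu}
A finer analysis of \eqref{eq:dual} could not have given our threshold, because that method itself fails at a lower noise level.

\begin{theorem}\label{thm:zrq}
Let $\Om\in\mathbb S^n_+$ have rank $r$, and let $\epsilon>2(d/n)^{3/2}\sigma_r(\Om)$. Then there is a diagonal $\Delta>0$ with $\|\Delta\|\le\epsilon$ such that $\Om\notin\svd_r(\Om+\Delta+\Lambda)$ for every $\Lambda\in\mathbb S_0^n$.
\end{theorem}
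\begin{proof}
If $\Om\in\svd_r(\Om+\Delta+\Lambda)$, then the remainder $Y=\Delta+\Lambda$ is a certificate with $\|Y\|\le\sigma_r(\Om)$. In particular, $Y=PYP$ and $\|Y\|_F\le\sqrt d\,\sigma_r(\Om)$. If some $[P]_{ii}$ vanishes, this forces $[\Delta]_{ii}=0$, so $\Delta=\epsilon I$ proves the claim.

Otherwise put $\nu=\sum_i[P]_{ii}^{-2}$. Since $\tr(P)=d$, Jensen's inequality gives $\nu\ge n^3/d^2$. Let $D$ be diagonal with entries $s_i[P]_{ii}^{-2}$, where $s_i=\pm1$. The average of $\|PDP\|_F^2$ over all signs is $\nu$, so we may fix signs with $\|PDP\|_F^2\le\nu$. Reversing all of them if necessary, we also have $\tr(D_+)\ge\nu/2$. A certificate as above would give
$$\langle D,\Delta\rangle=\langle PDP,Y\rangle\le\sqrt{\nu d}\,\sigma_r(\Om)\le\nu(d/n)^{3/2}\sigma_r(\Om).$$
The right side is less than $\epsilon\tr(D_+)$. So the inequality fails when $[\Delta]_{ii}=\epsilon$ for $s_i=1$ and the other diagonal entries are positive and small enough.
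\end{proof}

On the last two families of Section~\ref{sec:case}, the noise level at which recovery is guaranteed thus grows by a factor of order at least $n/d$. At the Ledermann bound, $n/d$ is of order $\sqrt n$.

\subsection{Nuclear Norm Minimization}
For $\Delta>0$, trace minimization returns $\Om$ exactly when some correlation matrix annihilates $\Om$ \cite[Proposition~3.1]{saunderson}. The condition $\underline p>1/2$ is sufficient \cite[Theorem~4.2]{saunderson}, but it requires $r<n/2$. For Gaussian relations, the transition was recently shown to occur at $n\sim d^2/4$ \cite{misiakiewicz,delacerda,koehler}.

These guarantees allow arbitrary noise, so Theorem~\ref{thm:main} does not contain them. On the other hand, success requires $|u_i|\le\sum_{j\ne i}|u_j|$ for all $u\in\mathcal R(\Om)$ and all $i$ \cite[Theorem~3.4]{saunderson}. For every $\Om$, rescaling a single variable can violate this requirement. Trace minimization then fails for all $\Delta>0$, however small, whereas $\kappa(\Om)$ does not change.

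The methods of \cite{zhang,li} also handle sampling errors. Their guarantees require $1-\underline p$ to be below a small constant, so they do not reach the regime $d\ll n$.

\section{Conclusion and Future Work}\label{sec:end}
A semi-definite program of polynomial size recovers the true covariance matrix whenever $\|\Delta\|<2\sigma_r(\Sigma)/(1+\kappa)$, and it remains tight under the hypothesis of the main theorem of \cite{zrq}. For each $\kappa>\sqrt2$, this is the exact worst-case limit of identifiability. An individual matrix may tolerate more noise.

Two questions remain. The analysis takes $\Sigma$ to be exact, and a version for sample covariance matrices would be useful. Also, the Kronecker constraint has order $n^2$, against $2n$ for the largest block in \cite{zrq}. We do not know whether a program with blocks of order $O(n)$ can reach the same threshold.

\end{document}
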